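# Reflective products, oriented matroids, and ideal clutters that do not pack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdi, Cornuéjols, Guričanová and Lee introduced the reflective product of two subsets of a hypercube as a source of ideal minimally non-packing clutters, and asked which such clutters it produces. We show that the strictly non-polar reflective products come from uniform oriented matroids, and we determine which uniform oriented matroids have cube-ideal tope sets. It follows that, up to isomorphism, the reflective products with a minimally non-packing cuboid are exactly the known sets $R_{k,1}$, $k\ge1$, and $R_5$. We then prove that these sets are the only obstructions to the max-flow min-cut property passing to a reflective product from its nontrivial factors and their complements. Finally, answering another question of the same authors, we prove that $R_5$ is the only strictly non-polar set of degree $k\geq 2$ and dimension $2k+1$.

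## 1. Introduction

A *clutter* $\mathcal C$ over a finite ground set $E$ is a family of pairwise incomparable subsets of $E$, its *members*. A *cover* is a set that meets all the members. The clutter is *ideal* if the polyhedron $\{x\ge \mathbf 0: x(C)\ge 1\ \forall C\in\mathcal C\}$ is integral.

Given $w\in\mathbb Z_+^E$, a *$w$-packing* is a list of members in which each element $e$ is used at most $w_e$ times. If the largest size of a $w$-packing equals the least weight of a cover for $w=\mathbf 1$, then $\mathcal C$ *packs*. If this holds for all $w$, then $\mathcal C$ has the *max-flow min-cut property*.

For disjoint $I,J\subseteq E$, the *minor* obtained by deleting $I$ and contracting $J$ consists of the minimal sets of $\{C-J: C\in\mathcal C,\ C\cap I=\emptyset\}$. Idealness and the max-flow min-cut property are inherited by minors [14]. A clutter has the *packing property* if all its minors pack. It is *minimally non-packing* if it is the only one of its minors that does not pack.

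Two conjectures guide the subject. The Replication Conjecture [7] asserts that the packing property implies the max-flow min-cut property. The stronger $\tau=2$ Conjecture [8] asserts that every ideal minimally non-packing clutter has a cover of size two. Infinite families of ideal minimally non-packing clutters were found in [8] and [4].

Abdi, Cornuéjols, Guričanová and Lee [1] translated both conjectures into the geometry of the hypercube. The *cuboid* of $S\subseteq\{0,1\}^n$ is the clutter over $[2n]$ whose members have the incidence vectors
$$(x_1,1-x_1,\dots,x_n,1-x_n),\qquad x\in S.$$
The set $S$ is *cube-ideal* if $\operatorname{cuboid}(S)$ is ideal. Two sets are *isomorphic* if they differ by permuting and complementing coordinates. A *restriction* of $S$ is obtained by fixing the values of some coordinates and then dropping them. A *projection* is obtained by just dropping coordinates.

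Write $\overline S=\{0,1\}^n-S$, and call $S$ *trivial* if $S$ or $\overline S$ is empty. The set $S$ is *polar* if it is empty, or contains two antipodal points $x,\mathbf 1-x$, or has a coordinate on which all its points agree. It is *strictly polar* if all its restrictions are polar. It is *strictly non-polar* if it is the only one of its restrictions that is not polar.

### 1.1. The classification

The *reflective product* of $S_1\subseteq\{0,1\}^{n_1}$ and $S_2\subseteq\{0,1\}^{n_2}$, where $n_1,n_2\ge1$, is
$$S_1*S_2:=(S_1\times S_2)\cup(\overline{S_1}\times\overline{S_2}).$$
In particular, $T*\{0\}$ is the graph of the Boolean function whose zero set is $T$. Let
$$A_n:=\{\mathbf 0,\mathbf 1\},\qquad C_n:=\{e_1+\dots+e_d,\ \mathbf 1-(e_1+\dots+e_d): d\in[n]\},$$
both subsets of $\{0,1\}^n$, and let $R_{k,1}:=A_{k+1}*\{0\}$ and $R_k:=C_{k-1}*\{0\}$.

The cuboids of $R_{k,1}$, $k\geq1$, and of $R_5$ are ideal and minimally non-packing [8, 3]. Question 7.4 of [1] asks whether any other reflective product has such a cuboid. A negative answer was known for the special class of resistant sets [2]. We prove it in general.

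**Theorem 1.1.** *For a reflective product $S$, the following statements are equivalent:*

1. *$\operatorname{cuboid}(S)$ is minimally non-packing,*
2. *$S$ is cube-ideal and strictly non-polar,*
3. *$S$ is isomorphic to $R_5$, or to $R_{k,1}$ for some $k\ge1$.*

The implication (2)⇒(1) is Conjecture 1.15 of [1] for reflective products. It was previously known only as a consequence of the $\tau=2$ Conjecture.

The proof has two steps. The first identifies the objects behind strictly non-polar reflective products. A *uniform tope set of rank $r$* is the set of topes of a uniform oriented matroid of rank $r$ on $[n]$, where $1\le r\le n-1$, with the signs written as $0$ and $1$. For example, the sign patterns of the regions cut out by $n$ generic linear hyperplanes in $\mathbb R^r$ form such a set.

**Theorem 1.2.** *A reflective product is strictly non-polar if, and only if, it is isomorphic to $T*\{0\}$ for a uniform tope set $T$ such that $T$ and $\overline T$ are strictly polar.*

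The families $R_{k,1}$ and $R_k$ turn out to be the cases of rank one and rank two. Higher rank gives new strictly non-polar sets (Example 3.2). The second step shows that idealness rules them all out.

**Theorem 1.3.** *A uniform tope set $T\subseteq\{0,1\}^n$ of rank $r$ is cube-ideal if, and only if, $r=1$ or $r\ge n-2$.*

The reason is geometric. Every simple arrangement of at least five pseudolines has a region with at least five sides, and such a region yields an odd hole.

### 1.2. The max-flow min-cut property

A set $T$ is *antipodally symmetric* if $x\in T$ implies $\mathbf 1-x\in T$. Following Lawrence [11], we call $T$ *lopsided* if every antipodally symmetric restriction of $T$, including $T$ itself, is trivial. (Lawrence calls this condition total asymmetry, and proves it equivalent to his first definition of lopsidedness.)

Theorem 1.17 of [1] shows that a strictly polar reflective product inherits the packing property from its factors and their complements. We replace strict polarity by an explicit list of excluded restrictions, and we extend the result to all weights.

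**Theorem 1.4.** *Let $S_1,S_2$ be nontrivial, and let $\mathcal P$ be either the packing property or the max-flow min-cut property. The following statements are equivalent:*

1. *$\operatorname{cuboid}(S_1*S_2)$ has $\mathcal P$,*
2. *the cuboids of $S_1,\overline{S_1},S_2,\overline{S_2}$ have $\mathcal P$, and no restriction of $S_1*S_2$ is isomorphic to $R_5$ or to some $R_{k,1}$,*
3. *the cuboids of $S_1,\overline{S_1},S_2,\overline{S_2}$ have $\mathcal P$, and $S_1,S_2$ are lopsided.*

Comparing the two choices of $\mathcal P$ gives the following.

**Corollary 1.5.** *Let $S_1,S_2$ be nontrivial. If $\operatorname{cuboid}(S_1*S_2)$ is a counterexample to the Replication Conjecture, then so is the cuboid of one of $S_1,\overline{S_1},S_2,\overline{S_2}$.*

### 1.3. Strictly non-polar sets of extreme dimension

Two points of the hypercube are *neighbors* if they differ in one coordinate. The *degree* of $S$ is the largest number of neighbors in $\overline S$ that a point of $\overline S$ has. By Theorem 1.20 of [1], a strictly non-polar set of degree $k\ge 2$ has dimension at most $2k+1$. Question 6.4 of [1] asks whether only $R_5$ attains this bound. It does.

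**Theorem 1.6.** *Up to isomorphism, $R_5$ is the only strictly non-polar set that has degree $k$ and dimension $2k+1$ for some $k\ge2$.*

These results do not settle the $\tau=2$ Conjecture or the Replication Conjecture. In §7 we say what remains open.

## 2. Preliminaries

### 2.1. Cuboids

For a point $x$, we write $x^C$ for the point obtained by flipping the coordinates in $C$, and we abbreviate $x^{\{i,j\}}$ as $x^{ij}$. The *induced clutter* of $S$ at $x$ consists of the minimal sets $C$ such that $x^C\in S$.

We use the following results of [1], with the numbering given there.

**Theorem 2.1** ([1]).

- **(a)** *A set is cube-ideal if, and only if, all its induced clutters are ideal. Restrictions and projections of cube-ideal sets are cube-ideal.* (Theorems 1.6 and 1.8, Remark 1.5.)
- **(b)** *A set is polar if, and only if, its cuboid packs. The cuboid of a proper restriction of $S$ is a proper minor of $\operatorname{cuboid}(S)$.* (Remarks 1.4 and 1.9.)
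- **(c)** *A cuboid that is minimally non-packing, or has the packing property, is ideal.* (Theorems 1.3 and 1.13.)
- **(d)** *If $S_1*S_2$ is strictly non-polar, then both factors are nontrivial, one of them has dimension one, and the other is antipodally symmetric.* (Theorem 1.18.)
- **(e)** *If $S_1,\overline{S_1},S_2,\overline{S_2}$ are cube-ideal, then so is $S_1*S_2$. If their cuboids have the packing property and $S_1*S_2$ is strictly polar, then $\operatorname{cuboid}(S_1*S_2)$ has the packing property.* (Theorems 1.16 and 1.17.)

### 2.2. Uniform tope sets

The link with oriented matroids is the following theorem. See [10] for a modern treatment of characterizations of this kind.

**Theorem 2.2** (Lawrence [11]). *A set is a uniform tope set if, and only if, it is nontrivial and antipodally symmetric and all its proper restrictions are lopsided.*

We also need some standard facts, for which we refer to [6]. Let $T\subseteq\{0,1\}^n$ be a uniform tope set of rank $r$.

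- **(O1)** The projection of $T$ onto any $m\ge r+1$ coordinates is a uniform tope set of rank $r$. This is deletion in the oriented matroid.
- **(O2)** $\overline T$ is a uniform tope set of rank $n-r$, namely that of the dual oriented matroid. Indeed, the two tope sets are disjoint by orthogonality, and their sizes $2\sum_{i<r}\binom{n-1}{i}$ and $2\sum_{i<n-r}\binom{n-1}{i}$ add up to $2^n$.
- **(O3)** If $r=1$ then $T\cong A_n$, and if $r=2$ then $T\cong C_n$.
- **(O4)** If $r=3$, then $T$ is the set of sign patterns of the regions of a simple, centrally symmetric arrangement of $n$ pseudocircles on the sphere [9]. Identifying antipodal points gives a simple arrangement of pseudolines in the projective plane. Each region is a polygon with at least three sides, and its sides lie on distinct pseudocircles.

Lastly, we need a classical theorem on triangles.

**Theorem 2.3** (Levi [12]). *An arrangement of $n$ pseudolines in the projective plane, not all through one point, has at least $n$ triangular regions.*

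## 3. Strictly non-polar reflective products

In this section we prove Theorem 1.2 and give an example of rank three.

**Lemma 3.1.** *The set $T*\{0\}$ is non-polar if, and only if, $T$ is nontrivial and antipodally symmetric.*

*Proof.* We have $T*\{0\}=(T\times\{0\})\cup(\overline T\times\{1\})$. This set contains antipodal points precisely when $x\in T$ and $\mathbf 1-x\notin T$ for some $x$, that is, when $T$ is not antipodally symmetric.

Dropping the last coordinate leaves the whole hypercube. So the points can agree only on the last coordinate, and they do so precisely when $T$ is trivial. ∎

*Proof of Theorem 1.2.* (⇒) Let $S$ be a strictly non-polar reflective product. By Theorem 2.1(d), we may assume that $S=T*\{0\}$, where $T$ is nontrivial and antipodally symmetric. The sets $T$ and $\overline T$ are proper restrictions of $S$, so they are strictly polar.

Let $T'$ be a proper restriction of $T$. Then $T'*\{0\}$ is a proper restriction of $S$, so it is polar. By Lemma 3.1, $T'$ is trivial or is not antipodally symmetric. Hence all proper restrictions of $T$ are lopsided, and $T$ is a uniform tope set by Theorem 2.2.

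(⇐) By Theorem 2.2 and Lemma 3.1, $T*\{0\}$ is non-polar. A restriction that fixes the last coordinate is a restriction of $T$ or $\overline T$, so it is polar. Any other proper restriction is $T'*\{0\}$ for a proper restriction $T'$ of $T$. Since $T'$ is lopsided, this set is polar by Lemma 3.1. ∎

The next example uses Lemma 4.1 below. It is not needed for any of the theorems.

**Example 3.2.** The six great circles formed by the edges of the icosidodecahedron cut the sphere into 20 triangles and 12 pentagons. Let $T\subseteq\{0,1\}^6$ be the resulting uniform tope set. Both $T$ and $\overline T$ have rank three. We check that they are strictly polar.

Two pseudocircles cross at two antipodal points, and all four sign patterns on these two coordinates occur around each crossing. So a restriction of $T$ or $\overline T$ that fixes at most two coordinates contains antipodal points. Sets of dimension at most two are always polar.

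In dimension three, the non-polar sets are, up to isomorphism, $R_{1,1}$, $\{110,101,011\}$ and $S_3:=\{110,101,011,111\}$ [1]. The first two are not lopsided. The third is isomorphic to its complement. By Lemma 4.1, an $S_3$ restriction of $T$ would give a region with three pairwise non-consecutive sides, and hence at least six sides.

Thus $T*\{0\}$ is strictly non-polar. Each of its points has at least three neighbors in the set, so it is isomorphic to neither $R_{5,1}$ nor $R_7$.

## 4. Cube-ideal tope sets

In this section we prove Theorems 1.3 and 1.1. We begin with two observations about arrangements of rank three. A side of a region is named by the coordinate of its pseudocircle.

**Lemma 4.1.** *Let $U$ be a uniform tope set of rank three, and let $x\in U$. Then $x^i\in U$ if, and only if, $i$ is a side of the region $x$. For distinct sides $i,j$, we have $x^{ij}\in U$ if, and only if, $i$ and $j$ are consecutive.*

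*Proof.* We use the elimination axiom for covectors in the following form. If two covectors differ only in coordinate $i$, where they have opposite signs, then replacing that entry by the zero sign gives a covector.

If $i$ is a side, then crossing it leads to $x^i$. Conversely, if $x^i\in U$, then elimination between $x$ and $x^i$ gives a side of $x$ on pseudocircle $i$.

If the sides $i,j$ are consecutive, then the four regions around their common vertex are $x,x^i,x^j,x^{ij}$, because the arrangement is simple. Conversely, suppose these four points belong to $U$. Eliminate $i$ between $x$ and $x^i$, and between $x^j$ and $x^{ij}$. The two resulting covectors differ only in coordinate $j$. Eliminating $j$ between them gives a vertex of the region $x$ that lies on both $i$ and $j$. ∎

The second observation is a well-known consequence of Levi's theorem.

**Lemma 4.2.** *A simple arrangement of $m\ge5$ pseudolines in the projective plane has a region with at least five sides.*

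*Proof.* There are $\binom m2$ vertices and $2\binom m2$ edges, so there are $\binom m2+1$ regions by Euler's formula. Let $p_\ell$ be the number of regions with $\ell$ sides. Then $\sum_\ell \ell p_\ell=4\binom m2$, and so
$$\sum_{\ell\ge3}(4-\ell)\,p_\ell=4.$$
Theorem 2.3 gives $p_3\ge5$. Hence $p_\ell>0$ for some $\ell\ge5$. ∎

*Proof of Theorem 1.3.* (⇐) A clutter with pairwise disjoint members is ideal. By Theorem 2.1(a), it suffices to show that the induced clutter of $T$ at each $x\in\overline T$ is of this kind.

- If $r=1$, then $T\cong A_n$, and the induced clutter consists of two complementary sets.
- If $r=n-1$, then $\overline T\cong A_n$. All neighbors of $x$ are in $T$, so the induced clutter consists of the singletons.
- If $r=n-2$, then $\overline T\cong C_n$ and $n\ge3$. The point $x$ has exactly two neighbors $x^i,x^j$ in $\overline T$, and $x^{ij}\in T$. The members are $\{i,j\}$ and the remaining singletons.

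(⇒) Suppose that $2\le r\le n-3$. Let $T'$ be the projection of $T$ onto $m:=r+3\ge5$ coordinates. By Theorem 2.1(a), it suffices to show that $T'$ has a non-ideal induced clutter.

By (O1) and (O2), $U:=\overline{T'}$ is a uniform tope set of rank three. By (O4) and Lemma 4.2, some region $x\in U$ has $\ell\ge5$ sides. Let $F$ be the set of these sides. Let $\mathcal C$ be obtained from the induced clutter of $T'$ at $x$ by deleting the elements outside $F$.

**Claim.** *The members of $\mathcal C$ are the pairs of non-consecutive sides.*

*Proof of Claim.* The members are the minimal sets $C\subseteq F$ with $x^C\notin U$. By Lemma 4.1, none of them has size less than two, and those of size two are the non-consecutive pairs. Since $\ell\ge4$, any three sides include a non-consecutive pair. So there are no other members. ◇

Thus $\mathcal C$ is the edge set of the complement of a cycle of length $\ell$. If $\ell=5$, this graph is a cycle of length five. If $\ell\ge6$, it contains a triangle. In both cases $\mathcal C$ has the edge set of an odd cycle as a deletion minor. That minor is not ideal, since $\frac12\mathbf 1$ is a vertex of its covering polyhedron. ∎

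**Corollary 4.3.** *Let $T$ be a uniform tope set such that $T$ and $\overline T$ are cube-ideal. Then $T*\{0\}$ is isomorphic to $R_5$ or to some $R_{k,1}$.*

*Proof.* Let $T\subseteq\{0,1\}^n$ have rank $r$. Complementing the last coordinate shows that $T*\{0\}\cong\overline T*\{0\}$. So if $r=1$ or $n-r=1$, then $T*\{0\}\cong R_{n-1,1}$ by (O2) and (O3).

Otherwise, Theorem 1.3 gives $n-r\le2$ when applied to $T$, and $r\le2$ when applied to $\overline T$. Hence $r=2$ and $n=4$. Thus $T\cong C_4$, and $T*\{0\}\cong R_5$. ∎

*Proof of Theorem 1.1.* The implication (1)⇒(2) follows from Theorem 2.1(b) and (c), and (3)⇒(1) is known [8, 3].

Assume (2). By Theorem 1.2, $S\cong T*\{0\}$ for a uniform tope set $T$. The sets $T$ and $\overline T$ are restrictions of $T*\{0\}$, so they are cube-ideal. Corollary 4.3 now gives (3). ∎

## 5. The max-flow min-cut property

In this section we prove Theorem 1.4. The main point is that lopsidedness rules out the parity gaps that prevent integral packings.

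### 5.1. Counting points in a list

Take an integer $q\ge1$ and a vector $u\in\{0,1,\dots,q\}^n$. A *$(q,u)$-list* is a sequence of $q$ points of $\{0,1\}^n$ with sum $u$. A *fractional $(q,u)$-list* is a nonnegative weighting $y$ of $\{0,1\}^n$ such that $\sum_x y_x=q$ and $\sum_x y_x\,x=u$. The *$S$-count* of a list is the number of its terms in $S$. The $S$-count of a fractional list is the weight it puts on $S$.

**Lemma 5.1.** *Suppose that $\operatorname{cuboid}(S)$ has the max-flow min-cut property. If a fractional $(q,u)$-list has $S$-count $\alpha$, then some $(q,u)$-list has $S$-count at least $\alpha$.*

*Proof.* Let $w_{2i-1}:=u_i$ and $w_{2i}:=q-u_i$ for $i\in[n]$. The weights on $S$ form a fractional $w$-packing of value $\alpha$, so every cover has weight at least $\alpha$. Hence there is a $w$-packing of some size $\beta\ge\alpha$. As $\{1,2\}$ is a cover of weight $q$, we have $\beta\le q$.

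Let $u'$ be the sum of the corresponding $\beta$ points of $S$. The capacities say that $u'_i\le u_i$ and $\beta-u'_i\le q-u_i$ for all $i$. That is, $\mathbf 0\le u-u'\le(q-\beta)\mathbf 1$. So $u-u'$ is a sum of $q-\beta$ points of $\{0,1\}^n$, and these complete the list. ∎

**Lemma 5.2.** *If $S$ is lopsided, then the $S$-counts of the $(q,u)$-lists form an interval of integers.*

*Proof.* A *swap* exchanges one coordinate between two terms of a list. Any two $(q,u)$-lists are joined by a sequence of swaps, since the coordinates can be permuted among the terms one at a time. A swap changes the $S$-count by at most two. It therefore suffices to show that, when the change is two, the intermediate value is also attained.

Suppose that the swap replaces $a,b$ by $a',b'$, where one pair lies in $S$ and the other in $\overline S$. Both pairs are antipodal in the smallest face of the hypercube containing $a$ and $b$. The restriction of $S$ to this face is nontrivial, so it is not antipodally symmetric.

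Hence the face has an antipodal pair $a'',b''$ with exactly one point in $S$. Since $a''+b''=a+b$, we may replace $a,b$ by $a'',b''$. This gives the intermediate value. ∎

**Corollary 5.3.** *Suppose that $S$ is lopsided, and that the cuboids of $S$ and $\overline S$ have the max-flow min-cut property. If a fractional $(q,u)$-list has $S$-count $\alpha$, then some $(q,u)$-list has $S$-count $\lfloor\alpha\rfloor$.*

*Proof.* Lemma 5.1, applied to $S$ and to $\overline S$, gives one list with $S$-count at least $\alpha$ and another with $S$-count at most $\alpha$. Now apply Lemma 5.2. ∎

To return to packings we use the standard link with integer decomposition (compare [5]). We include the proof.

**Lemma 5.4.** *Let $S$ be nonempty and cube-ideal. Suppose that, for every integer $q\ge1$, each integer point of $q\cdot\operatorname{conv}(S)$ is a sum of $q$ points of $S$. Then $\operatorname{cuboid}(S)$ has the max-flow min-cut property.*

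*Proof.* Let $w\in\mathbb Z_+^{2n}$, and let $q$ be the least weight of a cover. We may assume that $q\ge1$. After lowering $w$ as far as possible without changing $q$, every element of positive weight lies in a cover of weight $q$.

By idealness, these covers are optimal for the covering linear program. So there is a fractional $w$-packing of value $q$, and by complementary slackness it uses every element $e$ exactly $w_e$ times. Thus $u:=(w_1,w_3,\dots,w_{2n-1})$ belongs to $q\cdot\operatorname{conv}(S)$, and $w_{2i}=q-u_i$ for all $i$. Any $q$ points of $S$ with sum $u$ now give a $w$-packing of size $q$. ∎

### 5.2. Proof of Theorem 1.4

Let $S:=S_1*S_2$. Recall that both choices of $\mathcal P$ are minor-closed and imply the packing property.

**(1)⇒(2).** Fixing the coordinates of $S_2$ at a point of $S_2$ gives $S_1$, and fixing them at a point of $\overline{S_2}$ gives $\overline{S_1}$. Similarly, $S_2$ and $\overline{S_2}$ are restrictions of $S$. By Theorem 2.1(b), the four cuboids have $\mathcal P$ and all restrictions of $S$ are polar. As $R_5$ and the sets $R_{k,1}$ are non-polar, (2) follows.

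**(2)⇒(3).** Suppose that $S_1$, say, is not lopsided. Among its nontrivial antipodally symmetric restrictions, choose $T$ of least dimension. By Theorem 2.2, $T$ is a uniform tope set. By Theorem 2.1(a) and (c), both $T$ and $\overline T$ are cube-ideal.

Since $S_2$ is nontrivial, some edge of the hypercube has exactly one end in $S_2$. So $S$ has a restriction isomorphic to $T*\{0\}$. By Corollary 4.3, this contradicts (2).

**(3)⇒(1), for the packing property.** By Theorem 2.1(e), it suffices to show that $S$ is strictly polar. Otherwise $S$ has a strictly non-polar restriction $S'$.

Suppose that $S'$ fixes all the coordinates of one factor. Then it is a restriction of one of $S_1,\overline{S_1},S_2,\overline{S_2}$. These sets are strictly polar by Theorem 2.1(b), a contradiction.

So $S'=S_1'*S_2'$, where $S_i'$ is a restriction of $S_i$ of positive dimension. By Theorem 2.1(d), one of $S_1',S_2'$ is nontrivial and antipodally symmetric. This contradicts lopsidedness.

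**(3)⇒(1), for the max-flow min-cut property.** By Theorem 2.1(c) and (e), $S$ is cube-ideal. We verify the hypothesis of Lemma 5.4.

Let $(u,v)$ be an integer point of $q\cdot\operatorname{conv}(S)$. Write it as a nonnegative combination of points of $S$ with total weight $q$, and let $\alpha$ be the weight on $S_1\times S_2$. The remaining weight lies on $\overline{S_1}\times\overline{S_2}$. Projecting onto the two factors gives a fractional $(q,u)$-list with $S_1$-count $\alpha$, and a fractional $(q,v)$-list with $S_2$-count $\alpha$.

By Corollary 5.3, there is a $(q,u)$-list $a_1,\dots,a_q$ with $S_1$-count $\lfloor\alpha\rfloor$, and a $(q,v)$-list $b_1,\dots,b_q$ with $S_2$-count $\lfloor\alpha\rfloor$. Order them so that $a_t\in S_1$ if, and only if, $b_t\in S_2$. Then the $q$ points $(a_t,b_t)$ belong to $S$, and their sum is $(u,v)$. ∎

## 6. Strictly non-polar sets of dimension $2k+1$

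In this section we prove Theorem 1.6. The first claim below is the equality case of the counting argument in Lemma 6.2 of [1]. The claims after it show that equality cannot hold at every point.

We use Mantel's Theorem [13]: a triangle-free simple graph on $m$ vertices has at most $\lfloor m^2/4\rfloor$ edges, with equality only for $K_{\lfloor m/2\rfloor,\lceil m/2\rceil}$.

*Proof of Theorem 1.6.* The strictly non-polar sets of degree at most two are $R_{1,1}$, $R_{2,1}$ and $R_5$ ([3], Theorem 1.9). This settles the case $k=2$. Suppose for a contradiction that $S$ is strictly non-polar, of degree $k\ge3$ and dimension $n=2k+1$.

By Theorem 1.20(4) of [1], $|S|=2^{n-1}$, and each point of $\overline S$ has exactly $k$ neighbors in $\overline S$. Since $S$ has no antipodal points, the antipodal map exchanges $S$ and $\overline S$. Color the points according to membership in $S$. Then:

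- every point has exactly $k$ neighbors of its own color, and
- every proper restriction of either color class is polar.

For a point $x$, let $F(x)$ be the set of the $k+1$ coordinates whose flip changes the color of $x$. Let $I(x)$ be the set of the other $k$ coordinates. Define a graph $G_x$ on $F(x)$ by joining $i,j$ when $x^{ij}$ has the color of $x$. Define a graph $H_x$ on $I(x)$ by joining $a,b$ when $x^{ab}$ has the other color.

**Claim 1.** *For every $x$, both $G_x$ and $H_x$ are complete bipartite graphs whose sides differ in size by at most one.*

*Proof of Claim.* Call the color of $x$ red and the other color blue. Suppose that one of the graphs has a triangle, and consider the three-dimensional face at $x$ spanned by it. The blue points of this face are the three points at distance one from $x$, or the three at distance two, possibly together with the point at distance three. Each of these sets is non-polar. So both graphs are triangle-free.

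Let $m$ be the number of pairs $(i,a)\in F(x)\times I(x)$ such that $x^{ia}$ is blue. Count the blue neighbors of the points $x^i$, $i\in F(x)$, and then those of the points $x^a$, $a\in I(x)$. This gives
$$(k+1)k=2\left[\tbinom{k+1}2-|E(G_x)|\right]+m,\qquad k(k+1)=2|E(H_x)|+m.$$
Therefore
$$|E(G_x)|+|E(H_x)|=\frac{k(k+1)}2=\left\lfloor\frac{(k+1)^2}4\right\rfloor+\left\lfloor\frac{k^2}4\right\rfloor,$$
and the claim follows from Mantel's Theorem. ◇

**Claim 2.** $k\ge4$.

*Proof of Claim.* Let $f$ be $1$ on $S$ and $-1$ on $\overline S$. The values of $f$ on the neighbors of any point $x$ add up to $-f(x)$. So $f$ is an eigenvector of the hypercube graph with eigenvalue $-1=n-2(k+1)$.

Hence $f$ is a linear combination of the functions $(-1)^{x(C)}$ with $|C|=k+1$. It follows that $f(\mathbf 1-x)=(-1)^{k+1}f(x)$. Antipodal points have different colors, so $k$ is even. ◇

Fix a point $x$, and again call its color red and the other color blue. By Claims 1 and 2, one side of $G_x$ contains three coordinates, say $1,2,3$. Take a coordinate $i$ on the other side. For distinct $j,j'\in\{1,2,3\}$, the points $x^i$, $x^j$, $x^{jj'}$ are blue, and $x^{ij}$ is red.

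**Claim 3.** *The point $x^{123}$ is red, and so is $x^{ijj'}$ for all distinct $j,j'\in\{1,2,3\}$.*

*Proof of Claim.* Suppose that $x^{123}$ is blue, and let $z:=x^{12}$. Then $1,2,3\in I(z)$. The point $z^{12}=x$ is red, while $z^{13}=x^{23}$ and $z^{23}=x^{13}$ are blue. So $12$ is an edge of $H_z$, and $3$ is adjacent to neither of its ends. This is impossible in a complete bipartite graph.

Next suppose that $x^{ijj'}$ is blue. Then the red points of the face at $x$ spanned by $i,j,j'$ are $x$, $x^{ij}$ and $x^{ij'}$. No two of them are antipodal in this face, and they agree on none of its coordinates. This is a non-polar proper restriction, a contradiction. ◇

Finally, consider the four-dimensional face at $x$ spanned by $i,1,2,3$. Its blue points are $x^i$, the three points $x^j$, the three points $x^{jj'}$, and possibly $x^{i123}$. Their antipodes in the face are, respectively, $x^{123}$, the points $x^{ijj'}$, the points $x^{ij}$, and $x$. All of these are red.

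Moreover, the blue points $x^i,x^1,x^2,x^3$ agree on no coordinate of the face. So the blue class has a non-polar restriction of dimension $4<n$. This contradiction completes the proof. ∎

## 7. Concluding remarks and open questions

Theorem 1.1 shows that a cube-ideal, strictly non-polar reflective product has a minimally non-packing cuboid. In [1], this statement is linked to Conjecture 7.3 of that paper. That conjecture concerns all nontrivial sets that, together with their complements, are strictly connected, antipodally symmetric, cube-ideal and strictly polar.

We have not proved Conjecture 7.3 as stated. Its hypotheses also admit sets such as $T=C_4\times C_4$, for which $T*\{0\}$ has $R_5$ as a proper restriction and so is not strictly non-polar. Our proof depends on the minimality that such sets lack.

Theorem 1.4 assumes the max-flow min-cut property for the cuboids of the factors and their complements, and not only for their induced clutters. It therefore does not prove Conjecture 7.2 of [1], which says that this property is local for strictly polar sets.

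Without idealness, Theorem 1.2 reduces the classification of strictly non-polar reflective products to a problem about oriented matroids. Example 3.2 shows that the following problem has at least one solution.

**Question 7.1.** *Up to isomorphism, are there only finitely many uniform tope sets $T$ such that $T$ and $\overline T$ both have rank at least three and are both strictly polar?*

Lastly, Theorem 1.6 lowers the bound on the dimension of a strictly non-polar set of degree $k\ge3$ to $2k$. The asymptotic problem, Question 6.9 of [1], remains open.

**Question 7.2.** *Does every strictly non-polar set of degree $k$ have dimension $k+o(k)$?*
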